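# Greedy Clearing in Combinatorial Auctions: An Exact Worst Case and a Cubic Law for Independent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer who knows the distribution of bidder values can post, in each round, the item prices most likely to clear the market. Paul Tosta, Arnold, and Brero (2026) showed that this greedy rule can lose a factor of order $K/\log K$ in expected rounds on a correlated prior with $K$ value profiles. We determine the worst-case factor exactly: it is $K(K+1)/(4K-2)$, already with one item. We then show that the separation does not need correlation. For $n$ single-minded bidders with independent, continuously distributed values, we construct an auction in which every greedy policy takes $\Omega(n^3)$ rounds while an informative policy takes at most $2+o(1)$ in expectation. The exponent is optimal. Whenever values are independent and atomless and clearing prices exist, every greedy policy clears in $O(n^3\log n)$ expected rounds, whatever the distributions, the bundles, and the number of items.

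## 1 Introduction

An iterative combinatorial auction searches for market-clearing prices by quoting prices and observing demand. Every quote asks bidders for a new decision, so the number of rounds is a basic measure of the auction's cost. Bayesian designs shorten the search by keeping a posterior over values and quoting prices that are likely to clear under it (Brero and Lahaie 2018; Brero et al. 2019).

Paul Tosta et al. (2026) identified a weakness of this one-step objective. For every $K\ge2$, their Proposition 1 gives a one-item, two-bidder prior on $K$ profiles where greedy clearing takes $(K+2)/3$ expected rounds and binary search takes at most $\lceil\log_2(K+1)\rceil$.

Their result leaves two questions. The first is how large the loss can be. The second is whether it persists when values are independent, as they are in the beliefs of both Bayesian designs. In the known example, either bidder's value determines the other's.

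We answer both questions. Over priors with $K$ profiles, the worst ratio of greedy to optimal expected rounds is exactly $K(K+1)/(4K-2)$. For one item and two bidders it is $(\frac12+o(1))K/\log_2K$. These results refine the earlier construction and have short proofs.

Our main results concern independent atomless values, where the worst ratio is $n^3$ up to one logarithmic factor. The lower bound holds for every greedy policy, in a market where each item interests at most two bidders. The upper bound needs no assumption on densities or numerical precision. Thus correlation makes the loss unbounded with only two bidders, while independent atomless values limit it to a polynomial whose degree we identify.

## 2 Preliminaries

We use the model of Paul Tosta et al. (2026). There are $m$ items and $n$ single-minded bidders. Bidder $i$ wants a public bundle $\varnothing\ne S_i\subseteq[m]$ and has a private value $v_i\in[0,1]$ for it. At item prices $p\in\mathbb R_+^m$, the bundle costs $p(S_i)=\sum_{j\in S_i}p_j$, and the bidder reports the demand $y_i=\mathbf 1\{v_i\ge p(S_i)\}$.

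An *allocation* $x\in\{0,1\}^n$ selects winners with disjoint bundles. It is *efficient* if it maximizes $\sum_i v_ix_i$, and *compatible* with $p$ if it sells every item of positive price. Prices $p$ *support* a compatible allocation at $v$ if $v_i\ge p(S_i)$ for winners and $v_i\le p(S_i)$ for losers. They *clear* $v$ if they support some allocation. This is the exact, zero-gap notion of clearing.

Clearing prices support precisely the efficient allocations (Bikhchandani and Ostroy 2002). Indeed, $\sum_i\max\{0,v_i-p(S_i)\}+\sum_jp_j$ bounds the welfare of every allocation, with equality exactly for the supported ones.

Values are drawn once from a known prior $F$. In each round a policy posts prices and observes the demands and whether the prices clear. Let $J_F(\pi)$ be the expected number of rounds under policy $\pi$, including the clearing round, and let $J_F^\star=\inf_\pi J_F(\pi)$. A policy is *greedy* if each posted price vector maximizes the posterior probability of clearing.

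We assume throughout that clearing prices exist almost surely, since otherwise $J_F^\star=\infty$. Clearing prices lie in $[0,1]^m$, and the set of pairs $(p,v)$ such that $p$ clears $v$ is closed. Hence greedy prices exist, and every profile in the support of $F$ has clearing prices.

An auction clears at most once. Therefore, for every policy and every $c>0$,

$$
\mathbb E\bigl[\text{number of rounds played with posterior clearing probability at least }c\bigr]\le 1/c. \tag{1}
$$

## 3 The Worst Case over Finite Priors

We first measure the size of a prior by the number of profiles it supports.

**Theorem 1 (The exact cost of greedy clearing).** *Let $K\ge2$.*

*(a) The supremum of $J_F(\pi)/J_F^\star$, over all auctions, priors on at most $K$ profiles, and greedy policies $\pi$, equals*

$$\frac{K(K+1)}{4K-2}.$$

*It is approached with one item and $\lceil\log_2K\rceil+2$ bidders, by priors on which all greedy policies have the same cost and a deterministic policy always clears within two rounds.*

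*(b) For one item and two bidders, the supremum is $(\frac12+o(1))K/\log_2K$.*

The construction keeps the ladder of disjoint clearing intervals used by Paul Tosta et al., makes its probabilities nearly uniform, and adds low-value bidders who encode the profile. Greedy descends the ladder at prices too high for these bidders to respond. A single low price reads their code. Appendix A.1 gives the proof.

## 4 The Worst Case over Independent Priors

With independent values, no bidder can reveal another's value. A large separation nevertheless remains.

**Theorem 2 (A cubic separation).** *There is a constant $c>0$ such that, for every sufficiently large $n$, some auction with $n$ bidders and $O(n)$ items has the following properties. Values are independent and have densities on $[0,1]$. Each item belongs to at most two bundles, and every value profile has clearing prices. Every greedy policy uses at least $cn^3$ rounds with probability $1-o(1)$, while a deterministic policy has expected cost at most $2+o(1)$.*

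Part of this market is easy to clear after one exploratory query but exponentially hard to clear without one. Greedy avoids that part by betting that one of $\Theta(n)$ bidders has a rare, very large value. To improve these bets, it learns $\Theta(n^2)$ digits of other bidders' values, one at a time. Each nonzero digit makes $\Theta(n)$ failed bets worth repeating at slightly lower prices. Appendix A.2 gives the construction.

No independent atomless prior is worse by more than a logarithmic factor.

**Theorem 3 (A distribution-free bound).** *Suppose the $n$ values are independent and atomless, and clearing prices exist almost surely. Then every greedy policy satisfies*

$$J_F(\pi)\le 200\,n^2(n+1)\ln(4n).$$

*Consequently, the worst ratio of greedy to optimal expected rounds over such priors is between $\Omega(n^3)$ and $O(n^3\log n)$.*

The posterior confines each bidder to an interval of quantiles. A greedy query may shorten these intervals by an exponentially small fraction, so we cannot simply count the information gained per round.

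The proof in Appendix A.3 has two steps. First, a bidder whose quantile is known to $O(n\log n)$ bits can be treated as fully known. Second, greedy cannot keep making comparable small cuts at the same ends of the remaining intervals, because an earlier query combining those cuts would have been more likely to clear. A potential function turns this observation into a bound of $O(n)$ rounds for each of $O(n^2\log n)$ bits.

The theorem fails if atoms are allowed.

**Proposition 4 (Atoms permit exponential delay).** *For every $k\ge1$, there is an auction with $2k+1$ independent bidders in which some greedy policy has expected cost at least $\frac12\lfloor\frac12(4/3)^k\rfloor$, while a deterministic policy always clears within two rounds.*

Appendix A.4 gives the example.

## 5 Related Work

Brero and Lahaie (2018) introduce Bayesian clearing for single-minded bidders. Brero et al. (2019) formulate the clearing-probability objective and optimize a smoothed version of it. Paul Tosta et al. (2026) prove the separation that we strengthen and use it to motivate learned price policies. We know of no earlier upper bound for greedy clearing with general bundles. Paes Leme and Wong (2020) compute clearing prices from aggregate demand by convex optimization, with bounds that depend on the numerical size of the values.

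The one-item problem with identically distributed independent values resembles opportunistic splitting in wireless networks, which needs only a constant expected number of rounds (Qin and Berry 2004). Ramaiyan (2013) studies that procedure as a rule maximizing immediate success probability. With a finite prior, price discovery is an instance of min-sum set cover with feedback (Chawla et al. 2023). Without feedback, greedy is a 4-approximation for that problem (Feige et al. 2004). Theorem 1(b) parallels the comparison between guessing and entropy of McEliece and Yu (1995).

Lemma 7 below adapts the shifting map in Ta-Shma's (2015) proof of the isolation lemma of Mulmuley et al. (1987). The idea that a few leading bits of independent coefficients determine a discrete optimum also underlies the smoothed analysis of Beier and Vöcking (2006). Here the greedy rule chooses which bits are revealed, and the main task is to control that choice.

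## 6 Scope and Limitations

Our results concern exact clearing, exact posteriors, and myopic single-minded bidders. They do not cover the smoothed Bayesian score or a positive clearing tolerance, and they count rounds rather than computation. The cubic example uses exponentially small probabilities and is not a model of typical auctions. Proposition 4 concerns one way of breaking ties among greedy prices, whereas the other lower bounds hold for all greedy policies. A factor of $\log n$ remains between Theorems 2 and 3.

## 7 Conclusion

On a prior with $K$ profiles, greedy clearing can lose a factor of about $K/4$, and no more. With independent atomless values, its worst-case loss is cubic in the number of bidders, up to a logarithm. In both settings, one informative query can replace the entire greedy search. Closing the logarithmic gap and finding the worst case for log-concave priors remain open.

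## Appendix A. Theoretical Details

The constructions use convenient units. Dividing all values and prices by a common constant places the values in $[0,1]$.

### A.1 Proof of the Finite-Prior Ratios

*Proof of Theorem 1.*

**Upper bound in (a).** On at most $K$ profiles, greedy clears immediately with probability $\alpha\ge1/K$, and a failure leaves at most $K-1$ profiles. Induction on $K$ gives

$$J_F(\pi)\le1+(1-\alpha)K/2\le(K+1)/2. \tag{2}$$

No policy clears immediately with probability above $\alpha$, so $J_F^\star\ge2-\alpha$. Put $s=1-\alpha\le1-1/K$. The ratio is at most $(1+sK/2)/(1+s)$. This is nondecreasing in $s$ and equals $K(K+1)/(4K-2)$ at $s=1-1/K$.

**Lower bounds.** In profile $k\in[K]$, two bidders value the item at $2k+1$ and $2k$. Another $\lceil\log_2K\rceil$ bidders have values in $\{0,3\}$ that spell $k-1$ in binary. The clearing interval of profile $k$ is $[2k,2k+1]$. Give the profiles positive probabilities $\rho_1<\dots<\rho_K$.

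When profiles $1,\dots,r$ remain, greedy must post a price in $[2r,2r+1]$. In all earlier profiles nobody demands at this price, so a failure eliminates only profile $r$. Every greedy policy therefore costs $\sum_k\rho_k(K-k+1)$.

The price $5/2$ clears profile 1 and otherwise reveals $k$, giving cost $2-\rho_1$. As the probabilities approach uniform, the two costs approach $(K+1)/2$ and $2-1/K$. This proves (a).

Deleting the encoding bidders leaves greedy's cost unchanged. A failed price $2k+\frac12$ still reveals whether the true index is above or below $k$. Binary search thus clears within $\lceil\log_2(K+1)\rceil$ rounds, which gives the lower bound in (b).

**Upper bound in (b).** It suffices to compare greedy with a deterministic policy $\pi'$. A round in which exactly one bidder demands clears, so a failed round has only two possible responses. Across all histories, $\pi'$ uses fewer than $2^d$ prices in its first $d$ rounds. Let $C$ be the set of profiles that these prices clear. Markov's inequality gives $F(C^c)\le J_F(\pi')/d$.

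Fix $\gamma\in(0,1)$. While $C$ has posterior probability at least $\gamma$, greedy clears with probability at least $\gamma2^{-d}$. By (1), there are at most $2^d/\gamma$ such rounds in expectation. Greedy reaches a round where $C$ has posterior probability below $\gamma$ with probability at most $F(C^c)/(1-\gamma)$, and (2) bounds its remaining cost. Hence

$$\frac{J_F(\pi)}{J_F(\pi')}\le\frac{2^d}{\gamma}+\frac{K+1}{2d(1-\gamma)}.$$

Take $L=\log_2K$, $\gamma=1/L$, and $d=\lfloor L-3\log_2L\rfloor$. ∎

### A.2 Proof of the Cubic Separation

**The market.** Let $k\ge256$ be a multiple of 4, and set

$$W=16^k,\qquad \rho=\frac1{32W^2},\qquad \xi=\frac1{100k},\qquad \zeta=\frac{\xi}{100k}.$$

Each value is a *base value* $b_i$ plus a perturbation uniform on $[0,\zeta]$. All random choices are independent.

| Bidders | Base value |
|---|---|
| $k$ digit bidders | A $k$-digit base-8 number, with each digit equal to 1 with probability $1/4$ and 0 otherwise |
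| $k$ rare bidders | Each of $W,W+1,\dots,2W-1$ with probability $\rho$, and 0 otherwise |
| $18k$ coin bidders | 0 or $\xi$, with equal probability |
| Blocker $A$ | $2W-\frac12$ |
| Blocker $B$ | $(9k+\frac12)\xi$ |

The digit bidders' base values always sum to less than $W$.

Join $A$ to every digit bidder and every rare bidder. Join $B$ to every rare bidder and every coin bidder. Each edge is an item, and each bidder wants all its incident edges. The graph is bipartite, so its incidence matrix is totally unimodular. The allocation linear program therefore has an integral optimum, and duality supplies clearing prices for every profile.

**The posteriors that arise.** Call a posterior *standard* if it is obtained from the prior by conditioning on exactly the following information.

- For some power of eight $w$, all digits of place value above $w$ are known, as is a proper subset of the $k$ digits of place value $w$.
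- Each rare bidder $j$ has $b_j<2W-h_j$, where $h_j\in[0,W]$ is a multiple of $w$.

Let $\ell$ be the total contribution of the known digits. The *slack* of rare bidder $j$ is $\sigma_j=\ell-h_j$, which is also a multiple of $w$. The prior is standard, with $w=8^{k-1}$ and all slacks zero.

**Lemma 5 (Greedy queries).** *At a standard posterior with $\sigma:=\max_j\sigma_j\ge0$, every greedy price vector selects one rare bidder $j$ with $\sigma_j=\sigma$ and reveals exactly the following.*

- *If $\sigma>0$, it reveals whether $b_j\ge2W-\ell$. We call this a sweep.*
- *If $\sigma=0$, it reveals whether $b_j\ge2W-\ell-w$, together with one unknown digit of place value $w$. We call this a probe.*

*In both cases it almost surely fails to clear when $b_j=0$.*

*Proof.* We first solve a discrete problem and then show that greedy pricing reduces to it. For each digit or rare bidder, choose a threshold $r_i$ in the posterior support of $b_i$. Define

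$$\alpha=\max\Bigl\{\prod_i\Pr(b_i\ge r_i):\ \sum_ir_i\ge2W\Bigr\}, \tag{3}$$

where all probabilities are posterior probabilities. Feasibility requires a positive threshold for some rare bidder.

Suppose exactly one rare bidder $j$ has a positive threshold, and the digit thresholds sum to $\ell+z$. Feasibility requires $\sigma_j+z\ge1$. The best threshold for $j$ is then $2W-\ell-z$, which is met with probability

$$\frac{\rho(\sigma_j+z)}{1-\rho h_j}.$$

Here $\sigma_j+z$ is an integer at most $W$, and the denominator lies in $[1-\frac1{32W},1]$. A bidder of larger slack is therefore strictly better, so an optimum has $\sigma_j=\sigma$. It remains to maximize $\sigma+z$ times the probability of meeting the digit thresholds.

Each digit threshold consists of the bidder's known part, possibly a 1 in its unknown digit of place value $w$, and a remainder $z_i'<w$. Let $a$ count the thresholds that contain such a 1, and let $z'=\sum_iz_i'$. Then $z=aw+z'$.

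Condition on these $a$ digits being 1. If $z_i'>0$ has leading place value $w8^{-q}$, then bidder $i$ misses its threshold whenever its remaining unknown digits of place value at least $w8^{-q}$ all vanish. This has probability at least

$$(3/4)^{q+1}\ge4\cdot8^{-q}\ge2z_i'/w.$$

The quantity to be maximized is thus at most

$$(\sigma+aw+z')\,4^{-a}e^{-2z'/w},$$

with equality when $z'=0$. If $\sigma+aw\ge w$, this bound strictly decreases in $z'$. Otherwise $\sigma=a=0$, and the bound is at most $w/(2e)<w/4$. Finally, $(\sigma+aw)4^{-a}$ is uniquely maximized at $a=0$ when $\sigma\ge w$, and at $a=1$ when $\sigma=0$.

The resulting thresholds are those of a sweep or a probe, and they have value at least $\rho/4$ in (3). Two or more positive rare thresholds give at most $(\rho W)^2=\rho/32$. Every maximizer of (3) therefore has the stated form, and

$$\alpha\ge\rho/4=2^{-8k-7}>2^{-9k}.$$

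Now fix any prices. Almost surely no bidder is indifferent. Condition on the blockers' responses, which are independent of the other values. There are three cases.

1. *$B$ demands.* At least $9k$ coin items then cost less than $\xi$. Clearing requires their coin bidders to decline, which has probability at most $2^{-9k}$.

2. *$A$ demands and $B$ declines.* Clearing requires all rare bidders to decline, so the items they share with $B$ must be free. The coin items then cost more than $(9k+\frac12)\xi$ in total, and coin bidders must buy every one of positive price. Each must cost at most $\xi+\zeta$. Since $18k\zeta<\xi/2$, more than $9k$ of them cost more than $\zeta$. The clearing probability is again at most $2^{-9k}$.

3. *Both decline.* The prices clear exactly when all other bidders demand. Suppose this has positive probability. For each digit or rare bidder, let $r_i$ be the least point in the posterior support of $b_i$ with $r_i+\zeta>p(S_i)$. Then $\sum_ir_i>p(S_A)-2k\zeta>2W-1$, so these integer thresholds are feasible in (3). Almost surely, bidder $i$ demands only if $b_i\ge r_i$. The clearing probability is therefore at most $\alpha$.

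Probability $\alpha$ is attainable. Take optimal thresholds and charge $r_i$ for the item that bidder $i$ shares with $A$. Move $1/4$ of the positive rare threshold to the item that this rare bidder shares with $B$, and make all other items free. Both blockers then decline surely, and all other bidders demand with probability $\alpha$.

A greedy price vector must therefore give equality in case 3 and probability zero to the other cases. Almost surely both blockers decline, all coin bidders demand, and each other response is $\mathbf 1\{b_i\ge r_i\}$ for a maximizer of (3). All thresholds other than those named in the lemma are the least points of their supports, so those responses reveal nothing. ∎

*Proof of Theorem 2.*

**Greedy's cost.** Condition on all rare base values being zero, which has probability at least $1-k\rho W=1-o(1)$. As long as Lemma 5 applies, the round fails and the slacks change as follows.

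- A sweep resets one positive slack to zero.
- A probe that finds a 1 leaves the selected slack at zero and raises every other slack by $w$.
- A probe that finds a 0 lowers the selected slack from zero to $-w$.

The posterior remains standard until all $k^2$ digits are known, with $w$ divided by eight after every $k$ probes.

In the order probed, the digits are independent Bernoulli variables of mean $1/4$. If the lemma ceases to apply early, extend this sequence to length $k^2$ with independent digits. By Hoeffding's inequality and a union bound, with probability at least $1-k^2e^{-k/128}$, every block of $k/4$ consecutive entries contains at least $k/32\ge8$ ones. Assume this event.

A bidder with negative slack is never selected while Lemma 5 applies. If its slack falls to $-w$, the next $k/4$ probes have place value at least $w/8$ and find at least eight ones. They restore its slack to at least zero. By induction, at most $k/4$ slacks are negative at any time, so the lemma applies through all $k^2$ probes.

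Each probe that finds a 1 leaves at least $3k/4-1$ positive slacks. Each of these needs its own sweep before the next probe. The first $k^2-k/4$ probes find at least $(4k-1)k/32$ ones, so greedy uses at least

$$\frac{(4k-1)k}{32}\Bigl(\frac{3k}4-1\Bigr)\ge\frac{k^3}{12}$$

rounds.

**An informative policy.** Charge $8^k$ for each digit bidder's item and $\xi/2$ for each coin item. For each rare bidder, charge 1 for the item shared with $A$ and 0 for the item shared with $B$. The responses reveal all coin base values and whether any rare base value is positive.

Suppose none is positive. Then $A$ demands and all digit and rare bidders decline. In the second round, change only the coin prices.

- If at most $9k$ coin base values equal $\xi$, price each coin item at its bidder's base value plus $2\zeta$. The total is below $(9k+\frac12)\xi$, so $B$ demands and all coin bidders decline.
- Otherwise, price each coin item at its bidder's base value. Then $B$ declines and all coin bidders demand.

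Both outcomes clear. If some rare base value is positive, continue with a deterministic greedy policy. Theorem 3, whose proof does not use this section, bounds the total expected cost by $2+k\rho W\cdot O(k^3\log k)=2+o(1)$.

The market has $20k+2$ bidders and $21k$ items. For other $n$, add fewer than 80 bidders, each with a private item and an independent value uniform on $[0,1]$. Greedy must price these items at zero, and the informative policy does the same. The added bidders then have no effect. ∎

### A.3 Proof of the Distribution-Free Bound

Conditioning on the policy's random choices lets us assume that it is deterministic. Set

$$\beta=(4n)^{-n},\qquad \delta=\frac{\beta}{4n},\qquad \Lambda=\ln\frac1\delta=(n+1)\ln(4n).$$

**Quantile space.** Let $F_i$ be the distribution function of $v_i$, and let $Q_i(u)=\min\{z:F_i(z)\ge u\}$ for $0<u<1$. Since $F_i$ is continuous, $F_i(Q_i(u))=u$. The function $Q_i$ is strictly increasing and takes values in the support of $v_i$.

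We write $v_i=Q_i(u_i)$ with $u$ uniform on $(0,1)^n$, and identify a profile with its quantiles. Every $u\in(0,1)^n$ has clearing prices. We use $|\cdot|$ for the length of an interval and the volume of a set of profiles.

For $\theta\in[0,1]^n$ and $x\in\{0,1\}^n$, define the orthant

$$O(\theta,x)=\prod_iO_i(\theta,x),\qquad O_i(\theta,x)=\begin{cases}(\theta_i,1),&x_i=1,\\(0,\theta_i),&x_i=0.\end{cases}$$

Prices $p$ determine thresholds $\theta_i(p)=F_i(p(S_i))$. On $O(\theta(p),x)$, the demand vector is $x$ and no bidder is indifferent. There the prices clear exactly when $x$ is a compatible allocation, in which case $x$ is the only efficient allocation.

These orthants cover the cube up to a null set, so clearing feedback adds nothing to the demands. The posterior before round $t$ is therefore uniform on an open box $I_t=\prod_iI_{i,t}$. Write $c(I)$ for the largest clearing probability under the uniform distribution on a box $I$, and put $c_t=c(I_t)$.

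**Lemma 6 (Clearing an orthant).** *If $x$ is efficient at $w\in(0,1)^n$, then one price vector supports $x$ at every $u$ with $u_i\ge w_i$ for winners and $u_i\le w_i$ for losers. On $O(w,x)$, the allocation $x$ is uniquely efficient. Moreover, $c(I)\ge2^{-n}$ for every box $I$.*

*Proof.* Clearing prices for $w$ support $x$. They continue to do so when winners' values rise and losers' values fall. When all these changes are strict, no bidder is indifferent, so no other allocation is supported. For the last claim, take $w$ to be the center of $I$. ∎

Call $u$ *stable* if a single allocation is efficient at every point of $(0,1)^n$ within $\ell_\infty$-distance $\delta$ of $u$. The next proof uses Ta-Shma's shifting map.

**Lemma 7 (Most profiles are stable).** *There is a measurable set $Z$ of stable profiles with $|Z|\ge1-2n\delta$.*

*Proof.* Let $x(w)$ be the lexicographically first efficient allocation at $w$. Map each $w\in(\delta,1-\delta)^n$ to $w+\delta(2x(w)-\mathbf 1)$, and let $Z$ be the image. By Lemma 6, the image of $w$ is stable and has $x(w)$ as its unique efficient allocation. It therefore determines $x(w)$, and hence $w$. The map is injective and is a translation on each of finitely many measurable pieces. Thus $|Z|=(1-2\delta)^n\ge1-2n\delta$. ∎

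Call a box $I$ *regular* if $|I\setminus Z|<\beta|I|$. Its *unresolved* bidders are $U(I)=\{i:|I_i|>\delta\}$. In a regular box, the other bidders can be ignored at the cost of a factor of two.

**Lemma 8 (Ignoring resolved bidders).** *Let $I$ be regular, let $x$ be compatible with $p$, and suppose $O(\theta(p),x)$ meets $I$. Then*

$$c(I)\ge\frac12\prod_{i\in U(I)}\frac{|O_i(\theta(p),x)\cap I_i|}{|I_i|}.$$

*Proof.* Write $U=U(I)$ and $J_i=O_i(\theta(p),x)\cap I_i$, and let $\gamma$ be the product in the statement. By Lemma 6 we may assume $\gamma>2^{-n}$.

For $i\in U$, let $J_i'$ be the lowest $1/(2n)$ fraction of $J_i$ if $x_i=1$, and the highest such fraction if $x_i=0$. The box $\prod_{i\in U}J_i'\times\prod_{i\notin U}I_i$ occupies at least a fraction $\gamma(2n)^{-n}>\beta$ of $I$. It therefore contains a stable point $u$.

By stability, one allocation is efficient throughout the slice $\{u_U\}\times\prod_{i\notin U}I_i$. This slice meets $O(\theta(p),x)$, where only $x$ is efficient. So $x$ is efficient at every point $w$ of the slice, and Lemma 6 gives $c(I)\ge|O(w,x)\cap I|/|I|$.

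For $i\notin U$, let $w_i$ approach the lower end of $I_i$ if $x_i=1$ and the upper end otherwise. In the limit, $c(I)\ge(1-\frac1{2n})^n\gamma\ge\gamma/2$. ∎

The main step bounds the number of unpromising queries along every regular history.

**Lemma 9 (Few unpromising rounds).** *Suppose greedy fails in rounds $1,\dots,T$ and the boxes $I_1,\dots,I_T$ are regular. Then at most $93n^2\Lambda$ of these rounds have $c_t<1/4$.*

*Proof.*

**Stages and revealing rounds.** Divide the rounds into maximal *stages* on which $U(I_t)$ is constant. There are at most $n+1$ stages, and at most $n$ of them have unresolved bidders. The quantity

$$P_t=\prod_{i=1}^n\max\{|I_{i,t}|,\delta\}$$

is nonincreasing and lies in $[\delta^n,1]$.

Call round $t$ *revealing* if $\prod_{i\in U(I_t)}|I_{i,t+1}|/|I_{i,t}|<1/2$. Unless it ends a stage, a revealing round at least halves $P_t$. There are thus at most $n+1+n\log_2(1/\delta)\le3n\Lambda$ revealing rounds.

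Call a round *slow* if it is not revealing and $c_t<1/4$. It remains to show that there are at most $90n^2\Lambda$ slow rounds. When no bidder is unresolved, Lemma 8 gives $c_t\ge1/2$, so no such round is slow.

**A potential for each end of an interval.** Fix a stage $[t_0,t_1]$ with unresolved set $U\ne\varnothing$. For $t$ in the stage, define

$$V_t=\prod_{i\in U}|I_{i,t}|,\qquad a_t=c_tV_t,\qquad \underline a_t=\min_{t_0\le s\le t}a_s.$$

Each unresolved bidder's interval has two ends. For an end $e$, let $\varepsilon_{e,t}$ be the length removed from that end in round $t$, and define

$$N_e(t)=\sum_{r=t_0}^t\frac{\varepsilon_{e,r}}{\underline a_r^{\,2}}.$$

When $\varepsilon_{e,t}>0$, let

$$g_{e,t}=\frac{\varepsilon_{e,t}}{\underline a_t^{\,2}N_e(t)}$$

be the share of $N_e(t)$ contributed by round $t$. We will prove that every slow round satisfies

$$\sum_{e:\ \varepsilon_{e,t}\ge\delta^2}g_{e,t}>\frac19. \tag{4}$$

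**The ways a slow round could have cleared.** Fix a slow round $t$, with prices $p$, thresholds $\theta=\theta(p)$, and observed demand $y$. For $i\in U$, let $e(i)$ be the lower end of bidder $i$'s interval if $y_i=1$, and the upper end otherwise. Abbreviate $\varepsilon_i=\varepsilon_{e(i),t}$ and $g_i=g_{e(i),t}$.

Each compatible allocation $x$ whose orthant $O(\theta,x)$ meets $I_t$ defines a set $D=\{i\in U:x_i\ne y_i\}$. Let $\mathcal D$ be the family of these sets. The projection of $O(\theta,x)\cap I_t$ onto the coordinates $U$ has volume

$$\mu_D=\prod_{i\in D}\varepsilon_i\prod_{i\in U\setminus D}|I_{i,t+1}|>0.$$

Since $p$ is greedy, it clears with probability $c_t$. Projecting the clearing event onto $U$ gives

$$\sum_{D\in\mathcal D}\mu_D\ge a_t. \tag{5}$$

Also $\varnothing\notin\mathcal D$. Otherwise, because the round is not revealing, Lemma 8 would give $c_t\ge1/4$.

**Comparison with earlier rounds.** Fix $D\in\mathcal D$ and an allocation $x$ that defines it. For $t_0\le s\le t$ and $i\in D$, the interval $O_i(\theta,x)\cap I_{i,s}$ consists of everything removed from end $e(i)$ in rounds $s,\dots,t$. Its length is

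$$L_i(s)=\sum_{r=s}^t\varepsilon_{e(i),r}.$$

For $i\in U\setminus D$, the interval $O_i(\theta,x)\cap I_{i,s}$ contains $I_{i,t+1}$. Applying Lemma 8 to the earlier box $I_s$ gives $\mu_D\prod_{i\in D}L_i(s)/\varepsilon_i\le2a_s$. The left side is nonincreasing in $s$, so in fact

$$\mu_D\prod_{i\in D}\frac{L_i(s)}{\varepsilon_i}\le2\underline a_s\qquad(t_0\le s\le t). \tag{6}$$

We average (6) over a random index $s\in\{t_0,\dots,t\}$ with distribution function $\Pr(s\le r)=(\underline a_t/\underline a_r)^2$. For $z\ge1$ we have $\Pr(\underline a_s\ge z\underline a_t)\le z^{-2}$, and hence $\mathbb E[\underline a_s]\le2\underline a_t$. Moreover,

$$\mathbb E[L_i(s)]=\sum_{r=t_0}^t\varepsilon_{e(i),r}\Pr(s\le r)=\underline a_t^{\,2}N_{e(i)}(t)=\frac{\varepsilon_i}{g_i}.$$

The $L_i$ are nonnegative nonincreasing functions of $s$. Chebyshev's association inequality therefore gives $\prod_i\mathbb E[L_i(s)]\le\mathbb E[\prod_iL_i(s)]$. We conclude that

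$$\mu_D\le4\underline a_t\prod_{i\in D}g_i\le4a_t\prod_{i\in D}g_i. \tag{7}$$

Let $U'=\{i\in U:\varepsilon_i\ge\delta^2\}$. For $i\in U\setminus U'$, the sets $D$ containing $i$ contribute at most $V_t\varepsilon_i/|I_{i,t}|\le\delta V_t$ to (5). Together, all such sets contribute at most $n\delta V_t\le2^{-n-1}V_t\le a_t/2$. The remaining sets are nonempty subsets of $U'$. Summing (7) over them yields

$$\frac{a_t}2\le4a_t\Bigl(\prod_{i\in U'}(1+g_i)-1\Bigr).$$

Thus $\sum_{i\in U'}g_i\ge\ln(9/8)>1/9$, which proves (4).

**Total growth.** Fix an end $e$, and sum $g_{e,t}$ over the rounds of the stage with $\varepsilon_{e,t}\ge\delta^2$. The first such round contributes at most 1 and leaves $N_e\ge\delta^2/\underline a_{t_0}^{\,2}$. Each later one contributes

$$1-\frac{N_e(t-1)}{N_e(t)}\le\ln\frac{N_e(t)}{N_e(t-1)}.$$

The total length removed is at most 1, so $N_e(t_1)\le1/\underline a_{t_1}^{\,2}$. Also $\underline a_{t_0}\le V_{t_0}$ and $\underline a_{t_1}\ge2^{-n}V_{t_1}$. The sum is therefore at most

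$$1+2\Lambda+2n\ln2+2\ln\frac{V_{t_0}}{V_{t_1}}\le3\Lambda+2\ln\frac{P_{t_0}}{P_{t_1}}.$$

Over the at most $n$ stages with unresolved bidders, the terms $\ln(P_{t_0}/P_{t_1})$ sum to at most $n\Lambda$. Each of the $2n$ ends thus contributes at most $5n\Lambda$ in total. By (4), there are at most $9\cdot2n\cdot5n\Lambda=90n^2\Lambda$ slow rounds. ∎

*Proof of Theorem 3.* Run greedy until it clears or reaches a box that is not regular, and call this an *epoch*. By Lemma 9, the epoch has at most $93n^2\Lambda+1$ rounds with $c_t<1/4$, including a possible clearing round. By (1), it has at most four other rounds in expectation.

The posterior probability of $u\notin Z$ is a nonnegative martingale. By Lemma 7, its initial value is at most $2n\delta=\beta/2$. By the maximal inequality for nonnegative martingales, it ever reaches $\beta$ with probability at most $1/2$. So the epoch ends without clearing with probability at most $1/2$.

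In that case the posterior is again independent and atomless, clearing prices still exist almost surely, and the continuation policy is greedy. We apply the same argument with this posterior as the prior. The expected number of epochs is at most two, and each has conditional expected length at most $93n^2\Lambda+5$. Since $\Lambda\ge2\ln4$,

$$J_F(\pi)\le2(93n^2\Lambda+5)\le200n^2\Lambda.$$

The statement about ratios follows from $J_F^\star\ge1$ and Theorem 2. ∎

### A.4 Analysis of the Example with Atoms

*Proof of Proposition 4.* There are $2k$ items. Each is wanted by its own local bidder, whose value is 0 or 1 with equal probability. A global bidder wants all items and has a value uniform on $[k+\frac13,k+\frac23]$. Let $H$ be the set of local bidders with value 1.

For a set $T$ of $k$ items, let $p^T$ charge $1+\frac1{4k}$ on $T$ and zero elsewhere. These prices clear exactly when $H\subseteq T$. Their demand response does not depend on the values, because indifferent bidders demand.

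Let $N=\lfloor\frac12(4/3)^k\rfloor$, and suppose $p^{T_1},\dots,p^{T_t}$ have failed, with $t<N$. The prior mass of the surviving profiles that $p^T$ clears is at least

$$2^{-k}\Bigl(1-\sum_{s\le t}2^{-|T\setminus T_s|}\Bigr).$$

For uniformly random $T$, Maclaurin's inequality gives $\mathbb E[2^{-|T\setminus T_s|}]\le(3/4)^k$. The best vector of the form $p^T$ therefore clears surviving mass $\mu\ge2^{-k-1}$.

No price vector $p$ does better. Condition on the global bidder's value, which remains independent of $H$ and almost surely differs from the total price. If the global bidder demands, clearing requires $H\subseteq\{j:p_j\ge1\}$. This set has at most $k$ elements, so the cleared mass is at most $\mu$. If the global bidder declines, the local bidders must pay more than $k$ in total. This requires at least $k+1$ specified bidders to lie in $H$, an event of mass at most $2^{-k-1}\le\mu$.

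Hence some greedy policy posts only vectors $p^T$ in its first $N$ rounds. These rounds clear with total probability at most $N2^{-k}\le1/2$, so its expected cost is at least $N/2$.

An informative policy first prices every item at $1/2$, which reveals $H$. If $|H|\le k$, it next posts $p^T$ for some $T\supseteq H$. Otherwise it charges 1 on $H$ and zero elsewhere. Either way, the second round clears. ∎
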